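\documentclass[a4paper,onecolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eq}[1]{\begin{equation}#1\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\bK}{\mathbf{K}}

\begin{document}

\title{Full counting statistics at the hydrodynamic edge of the XXZ domain-wall front for $0<|\Delta|<1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Interacting fermions of the XXZ chain, released from a completely filled half-line, are studied near $x=t\sqrt{1-\Delta^2}$, where hydrodynamics places the edge of the front. For $0<|\Delta|<1/\sqrt2$ we prove that the full counting statistics has a scaling limit on the scale $t^{1/2}$, and we obtain it as a convergent series. The rescaled positions converge to a point process whose density decays as the inverse distance ahead of the edge. The number of particles ahead of the edge is of order $\ln t$ and has Gaussian fluctuations. The probability that there is none decays as an explicit power of time, which is $t^{-5/96}$ for $|\Delta|=1/2$.
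\end{abstract}

\maketitle

Fluctuations of the transported charge are a sensitive probe of quantum dynamics. Their complete distribution, the full counting statistics (FCS) \cite{LL93}, can now be measured in cold atoms and superconducting circuits \cite{Wei22,Ros24}. For interacting particles far from equilibrium, however, few limiting distributions are known exactly.

The basic theoretical example is a chain whose left half is filled and whose right half is empty. For free fermions a front moves to the right with unit velocity \cite{ARRS99}. Eisler and R\'acz \cite{ER13} showed that, in a window of width $t^{1/3}$ at its edge, the particles are distributed as the largest eigenvalues of the Gaussian unitary ensemble. They asked what becomes of this structure in the integrable Luttinger liquid regime. They also drew attention to the $t^{1/2}$ edge of the asymmetric exclusion process.

In the XXZ chain with $0<|\Delta|<1$ the question splits in two, because the front no longer ends on the light cone $x=t$. Generalized hydrodynamics predicts that the density vanishes linearly at $x=t\sqrt{1-\Delta^2}$ \cite{CDV18}. Exact work has concentrated on the fastest particles. A $t^{1/3}$ feature persists on the light cone \cite{BK19}, but its weight vanishes \cite{Ste19}. Integral formulas for the leading particle were given in \cite{STW22}, and a Tracy--Widom law was found for the folded chain with an alternating initial state \cite{FS24}. Recently Krajnik \cite{Kra26} obtained a finite-time series for the FCS, and deduced the statistics on the light cone and on an outer interval of fixed rays $x/t$. For the hydrodynamic edge itself, Collura, De Luca and Viti \cite{CDV18} proposed a width $t^{1/2}$ on the basis of simulations and a free-fermion analogy. The data of St\'ephan \cite{Ste19} suggest that the number of particles ahead of it grows logarithmically. To our knowledge, no limit law has been derived there.

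In this paper we determine the FCS at the hydrodynamic edge for $0<|\Delta|<1/\sqrt2$, and prove both of these predictions in that range. We start from the series of \cite{Kra26}. It cannot be analysed term by term at the edge, since a growing cloud of particles has already passed through the window and scattered with its contents. We sum the cloud into a Fredholm determinant. A positivity property then controls the remaining series uniformly in time.

We consider the Hamiltonian
\eq{
H=-\frac12\sum_x\big(c_x^\dagger c_{x+1}+c_{x+1}^\dagger c_x\big)+\frac{\Delta}{2}\sum_x(\hat n_x-\hat n_{x+1})^2,\qquad \hat n_x=c_x^\dagger c_x ,
}
acting on configurations that are filled far to the left and empty far to the right. At $t=0$ exactly the sites $x\le0$ are occupied. Let $X_1>X_2>\dots$ be the particle positions measured at time $t$. Their law is even in $\Delta$, as one sees from $c_x\to(-1)^xc_x$ and complex conjugation. We therefore take $\Delta>0$ and write
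\eq{
\Delta=\cos\gamma,\quad \frac\pi4<\gamma<\frac\pi2,\quad q=\ee^{i\gamma},\quad v=\sin\gamma,\quad x_0=\lfloor vt\rfloor,\quad \ell=\sqrt{\Delta t}.
}
A test function is a bounded, piecewise continuous function $g$ on the real line that equals $1$ far to the left and a constant $z\ge0$ far to the right. The FCS at the edge is encoded in
\eq{
\chi_t[g]=\Big\langle\prod_j g_t(X_j)\Big\rangle,\qquad g_t(x)=g\Big(\frac{x-x_0}{\ell}\Big).
}
Its growth or decay will be governed by
\eq{
\sigma(\omega)=\frac{\ee^{4\gamma\omega}-\ee^{2\gamma\omega}}{\ee^{2\pi\omega}-1},\qquad
\beta(z)=\int_{-\infty}^{\infty}\frac{\dd\omega}{2\pi}\ln\big[1+(z-1)\sigma(\omega)\big].
\label{sigma}}
The function $\sigma$ is positive, decays exponentially, and has $\sup\sigma<1$. Our result is the following.

\emph{Let $0<|\Delta|<1/\sqrt2$. For every test function the limit}
\eq{
\chi[g]=\lim_{t\to\infty}\ell^{-\beta(z)}\chi_t[g]
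\label{main}}
\emph{exists and is given by the absolutely convergent series (\ref{final}) below. Moreover:}

\emph{(i) The points $(X_j-x_0)/\ell$ converge in distribution to a locally finite point process on the real line. If $(x-x_0)/\ell\to s$, then $\ell\langle\hat n_x\rangle\to\rho(s)$, where $\rho$ is entire and}
\eq{
\rho(s)=\frac{1+o(1)}{4\pi s\sin2\gamma}\qquad(s\to+\infty).
\label{tail}}

\emph{(ii) Let $N_t(s)$ be the number of particles on the sites $x\ge x_0+s\ell$. For all real $s$ and $z\ge0$, the quantity $\ell^{-\beta(z)}\langle z^{N_t(s)}\rangle$ has a strictly positive limit $\chi(z,s)$.}

\emph{(iii) For every real $s$, $(N_t(s)-\kappa_1\ln t)/\sqrt{\kappa_2\ln t}$ converges to a standard Gaussian variable, where}
\eq{
\kappa_1=\frac1{8\pi\sin2\gamma},\qquad \kappa_2=\int\frac{\dd\omega}{4\pi}\,\sigma(1-\sigma).
\label{cum}}

The proof has five steps: an exact series, a bound on its kernel, a deformation of contours, the summation of the cloud, and the limit. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend neither on $t$, which is large, nor on the number of integration variables.

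The first step is the exact series. Equations (\ref{series}) and (\ref{gram}) below are equivalent to the formulas of \cite{Kra26}, and the transparent auxiliary state used to obtain them also appears there. We include a derivation because we shall need it for other initial vectors too. Put
\eq{
A(w,w')=1+ww'-2\Delta w,\qquad \tilde A(w,w')=w+w'-2\Delta ww'.
}
On configurations with no particle on $x>0$ and with holes at the sites $-y_j$, where $y_1>\dots>y_n\ge0$, define the Bethe vector
\eq{
\Psi_w(y)=\sum_{\text{permutations of }w}\ \prod_{i<j}\frac{A(w_j,w_i)}{w_i-w_j}\prod_jw_j^{y_j}.
}
We regard the holes as the lines of a six-vertex model. In a row with parameter $\xi$, a vertex with no line or two lines has weight $1$, and a single straight line has weight $\xi$. A turn into the row has weight $A(\xi,\xi)$, and a turn out of it has weight $1$. Let $D(\xi)$ be the row in which holes move towards $y=0$ and none crosses the boundary. Let $B(w)$ be the row in which they move the other way and one enters through the boundary. Three known facts will be used, valid for sufficiently small parameters:
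\eq{
\Psi_{w_1,\dots,w_n}=B(w_n)\Psi_{w_1,\dots,w_{n-1}},\qquad
D(\xi)\Psi_w=\prod_i\frac{\xi+(1-2\Delta\xi)w_i}{1-\xi w_i}\,\Psi_w,
\label{BD}}
\eq{
\sum_y\Psi_w(y)\Psi_{w'}(y)=\frac{\prod_{i,j}\tilde A(w_i,w'_j)}{\prod_{i<j}(w_i-w_j)(w'_i-w'_j)}\det\left[\frac1{(1-w_iw'_j)\tilde A(w_i,w'_j)}\right].
\label{CCP}}
The relations (\ref{BD}) are the Bethe ansatz for the six-vertex model \cite{KBI93,BCG16}. Equation (\ref{CCP}) is Proposition 6 of \cite{CCP20}, see also Eq.~(23) of \cite{STW22}. It holds whenever all $|w_i|,|w'_j|<1$.

With $\mu(\xi)=(1-2\Delta\xi)^{-1}$ and $w_i=-\xi_i\mu(\xi_i)$, set
\eq{
V_n(\xi)=\prod_i\mu(\xi_i)\prod_{i<j}\frac{\xi_j-\xi_i}{A(\xi_i,\xi_j)}\ \Psi_w,\qquad
\Phi_n(x;t)=\ee^{-iHt}\oint\prod_j\frac{\dd\xi_j}{2\pi i\xi_j}\,\xi_j^{x_j}\ee^{-iE(\xi_j)t}\ V_n(\xi).
\label{Phi}}
Here $x\in\mathbb Z^n$, $E(\xi)=\Delta-(\xi+\xi^{-1})/2$, and the contours are small circles. After $j$ hops, a configuration with $n$ holes has at most $C(1+n+\sqrt j)$ boundaries between filled and empty sites. Hence $H^j$ has norm at most $C_n^j\sqrt{j!}$ on the span of such configurations, and $\Phi_n$ is given by its power series in $t$. The vector $\Phi_0$ is the evolving state.

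We claim that, whenever the site $y$ lies to the right of all particles of a configuration $\eta$,
\eq{
\Phi_{n+1}(x,y;t)(\eta)=\Phi_n(x;t)(\eta\cup\{y\}).
\label{removal}}
Consider first $t=0$. By (\ref{BD}), $V_{n+1}(\xi_1,\dots,\xi_n,\xi)=\mu B(w)D(\xi)V_n$, with $\mu=\mu(\xi)$ and $w=-\xi\mu$. Let $[ab]$ denote the occupations of the horizontal edges of the $D$ and $B$ rows, and read the rows starting from the boundary. The state begins as $[01]$ and must end as $[00]$. Suppose that the first particles of the input and of the output are at the sites $-m$ and $-m'$. The first $m$ sites give the factor $\xi^m$, preserve $[01]$, and force $m'\ge m$. If $m'>m$, the next site produces $[00]+[11]$. Including the prefactor $\mu$, this is $\Lambda+(\mu-1)[00]$ with $\Lambda=[00]+\mu[11]$. The identities
\eq{
\xi w+\mu A(\xi,\xi)=1,\quad A(w,w)+\mu\xi w=\mu,\quad w+\mu\xi=0,\quad \xi A(w,w)+\mu wA(\xi,\xi)=0
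}
show that $\Lambda$ is reproduced at a site where input and output agree, and is annihilated otherwise. In the remaining term $\mu-1=O(\xi)$. As long as the output consists of holes, its state stays in $\{[00],[10]\}$ and each site contributes $w$ or $\xi w$. Thus, up to $O(\xi^{m'})$, the operator $\mu BD$ removes the first particle and multiplies by $\xi^m$. Taking Taylor coefficients gives (\ref{removal}) at $t=0$ for $y\le0$. For $y>0$ both sides vanish.

We now use induction on the order of the time derivative at $t=0$. Each derivative applies $-i[H+\sum_jE(\xi_j)]$ under the integral in (\ref{Phi}). Let $y'$ be the first particle of $\eta$. If $y>y'+1$, the two sides of (\ref{removal}) produce the same terms. If $y=y'+1$, their difference is proportional to
\eq{
\big[\Phi_{n+2}(x,y',y')+\Phi_{n+2}(x,y,y)-2\Delta\Phi_{n+2}(x,y,y')\big](\eta\setminus\{y'\}),
}
with $\Phi$ replaced by its derivative of the previous order. This vanishes because $A(\xi_{n+1},\xi_{n+2})V_{n+2}$ is antisymmetric in its last two variables, and (\ref{removal}) follows.

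Let $\Pi_a$ project on the configurations with no particle on the sites $\ge a$. By (\ref{removal}),
\eq{
\|\Pi_a\Phi_n(x)\|^2=\|\Phi_n(x)\|^2-\sum_{y\ge a}\|\Pi_y\Phi_{n+1}(x,y)\|^2 .
\label{incl}}
Choose sites $x_-\le x_+$ within $C\ell$ of $x_0$ such that $g_t=1$ for $x<x_-$ and $g_t=z$ for $x\ge x_+$. We sum over the positions of the particles on $x\ge x_-$ and iterate (\ref{incl}). This gives
\eq{
\chi_t[g]=\sum_{n\ge0}T_n,\qquad
T_n=\sum_{l=0}^n(-1)^{n-l}\sum_{\substack{x_1>\dots>x_l\ge x_-\\ x_-\le x_{l+1}\le\dots\le x_n}}\ \prod_{j\le l}g_t(x_j)\,\|\Phi_n(x;t)\|^2 .
\label{series}}
The remainder of each iteration is bounded by the next term. The estimate (\ref{bound}) below gives $\|V_n\|\le C^n\ee^{-cn^2}$ on the small circles. Hence, for fixed $t$, the remainders vanish and (\ref{series}) converges absolutely.

The edge is resolved by the variable $p$ defined through
\eq{
\xi(p)=\frac{q-\alpha p}{a(p)},\qquad a(p)=1-q\alpha p,\qquad \alpha=\frac1{2v\ell}.
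}
The upper half-plane is mapped to $|\xi|<1$, and $\xi=q\exp[ip/\ell+O(\ell^{-2})]$ for bounded $p$. One has $w=q(q-\alpha p)/(q^3-\alpha p)$, so that $|w|<1$ for $2\gamma-\pi<\arg p<2\gamma$. For a function $F$ we write $\bar F(p)=\overline{F(\bar p)}$. With $\xi_i=\xi(p_i)$, $\xi'=1/\xi(p')$, $\mu'=\mu(\xi')$ and $w'=-\xi'\mu'$, direct substitution gives
\eq{
\begin{gathered}
A(\xi_1,\xi_2)=\frac{i(q^2p_2-p_1)}{\ell\,a(p_1)a(p_2)},\qquad
1-\xi\xi'=\frac{i(p'-p)}{\ell\,a(p)\bar a(p')},\qquad w_1-w_2=\mu(\xi_1)\mu(\xi_2)(\xi_2-\xi_1),\\
\frac{\tilde A(w,w')}{\mu\mu'}=\frac{i(p/q-qp')}{\ell\,a(p)\bar a(p')},\qquad
\frac{1-ww'}{\mu\mu'}=\frac{i(p/q^2-q^2p')}{\ell\,a(p)\bar a(p')} .
\end{gathered}
\label{subst}}
It follows from (\ref{CCP}) that $\langle V_n(\xi(\bar p')),V_n(\xi(p))\rangle=\ell^n\prod_ia(p_i)\bar a(p'_i)\,G_n(p|p')$, where
\eq{
G_n(p|p')=\frac{\prod_{i,j}h(p_i,p'_j)\ \det K(p_i,p'_j)}{\prod_ip_ip'_i\ \prod_{i<j}h(p_i,p_j)h(p'_j,p'_i)},
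\label{gram}}
\eq{
h(p,p')=\frac{qp'-p/q}{2iv},\qquad
K(p,p')=\frac{i\,pp'}{h(p,p')(q^2p'-p/q^2)}=\frac{ip}{q^2p'-p}-\frac{ip}{q^4p'-p}.
}
Thus $G_n$ is a positive semidefinite kernel that does not depend on time. For $r,r'>0$ one has $K(r,r')=\int\sigma(\omega)(r/r')^{i\omega}\dd\omega$, by the principal value integral $\int\ee^{b\omega}(1-\ee^{\omega})^{-1}\dd\omega=\pi\cot\pi b$.

Count the sites from $x_0$ and put $\zeta_j=\xi(p_j)/\xi(p'_j)$. The geometric sums in (\ref{series}) then yield
\eq{
T_n=\oint\!\!\oint\prod_j\frac{\dd p_j\,\dd p'_j}{(2\pi)^2}f(p_j)\bar f(p'_j)\ \Sym[G_nR_n],\qquad
f(p)=\frac{(\xi/q)^{x_0}\ee^{-iE(\xi)t}}{\bar a(p)},
\label{Tn}}
\eq{
R_n=\ell^{-n}\sum_{0\le l\le l'\le n}\ \prod_{j\le l}\frac{z\,\zeta_j^{x_+-1}\,\zeta_1\cdots\zeta_j}{1-\zeta_1\cdots\zeta_j}\
\Bigg(\sum_{x_+>x_{l+1}>\dots>x_{l'}\ge x_-}\ \prod_{l<j\le l'}g(x_j/\ell)\,\zeta_j^{x_j}\Bigg)
\prod_{j>l'}\frac{\zeta_j^{x_-}}{\zeta_j\cdots\zeta_n-1}.
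\label{Rn}}
Each $p_j$ runs counterclockwise around $q/\alpha$, and each $p'_j$ runs over the mirror image of that contour. The symbol $\Sym$ is the average over separate permutations of $p$ and of $p'$.

The second step is a bound on $G_n$. Fix a small $\varepsilon>0$ with $2\gamma-2\varepsilon>\pi/2$ and $4\gamma+2\varepsilon<2\pi$, and define the sectors
\eq{
\Sigma_n=\Big\{p:\ -\frac{\varepsilon}{4\sqrt n}<\arg p<2\gamma-\varepsilon\Big\}.
}
The vectors $V_n$ are analytic when all their variables lie in $\Sigma_1$. Let $L(p,p')$ be a kernel such that $L-K$ is analytic in $p$ and bounded by $\ee^{C\sqrt n}$ for $\arg p,\arg\bar p'\in(-\varepsilon,2\gamma-\varepsilon)$. Let $G_n^L$ denote (\ref{gram}) with $K$ replaced by $L$. \emph{Then, for $p_1,\dots,p_n\in\Sigma_n$,}
\eq{
|G_n^L(p|\bar p)|\le\exp\Big(Cn^{3/2}-\frac{cn^2}{\nu(p)}\Big)\prod_i|p_i|^{-1},
\label{bound}}
\emph{where $\nu(p)$ is the number of intervals $[j,j+1)$, $j\in\mathbb Z$, that contain some $\ln|p_i|$.}

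To prove this, put $\theta_i=\arg p_i$ and $u_{ij}=\ln|p_i/p_j|$. The factor multiplying the determinant has modulus $\prod_i|p_i|^{-1}\prod_{i,j}b_{ij}$, where $b_{ji}=b_{ij}$ and, for $i\le j$,
\eq{
b_{ij}^2=\left|\frac{h(p_i,\bar p_j)}{h(p_i,p_j)}\right|^2=\frac{\cosh u_{ij}-\cos(2\gamma-\theta_i-\theta_j)}{\cosh u_{ij}-\cos(2\gamma-\theta_i+\theta_j)} .
}
The angle in the denominator is at distance at least $2\gamma-|\theta_i-\theta_j|\ge3\varepsilon/4$ from $2\pi\mathbb Z$. The angle in the numerator has absolute value $2\gamma-|\theta_i-\theta_j|-2\min(\theta_i,\theta_j,2\gamma-\theta_i,2\gamma-\theta_j)$. Consequently
\eq{
b_{ij}\le1+\frac{C}{\sqrt n}\ee^{-|u_{ij}|},\qquad\text{and}\qquad b_{ij}\le1-c\quad\text{if }\theta_i,\theta_j\ge\varepsilon/2,\ |u_{ij}|\le1 .
\label{bij}}
Divide the plane of $\ln p$ into squares of diameter $\varepsilon/16$. Within each square, group the points according to whether $\theta_i\ge\varepsilon/2$ or not.

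In a row $i$ of the first kind the entries are at most $\ee^{C\sqrt n}/b_{ij}$. We multiply the row by its smallest factor $b_{ij}$, taken from the prefactor. For a group of $m$ such points, the remaining factors within the group still contribute at most $(1-c)^{m(m-1)}$.

A row of the second kind is analytic in $\ln p_i$, with entries bounded by $\ee^{C\sqrt n}$, on a disc of radius $\varepsilon/4$. Expand the $m$ rows of a group in Taylor series about one of its points. Only distinct Taylor orders contribute to their exterior product, whose norm is therefore at most $\ee^{Cm\sqrt n}\,2^{-m(m-1)/2}$.

Hadamard's inequality, applied to the groups of rows, now gives $\exp(Cn^{3/2}-c\sum m^2)$, with the sum running over the groups. There are at most $C\nu(p)$ groups, so $\sum m^2\ge cn^2/\nu(p)$. This proves (\ref{bound}).

The third step is to move the contours to where $f$ decays. In the variable $P=\alpha p$, and with $\xi=\ee^{ik-\kappa}$, the exponential rate of $|f|$ is
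\eq{
\phi(P)=\re\big[v\ln\xi-iE(\xi)\big]=\sinh\kappa\,\sin k-v\kappa .
}
There are two nondegenerate saddle points: $P=0$, where $k=\gamma$, and $P=\Delta$, where $k=\pi-\gamma$. On the positive axis the velocity $\sin k$ exceeds $v$ exactly between them. Near $P=0$ one has $\phi=2\Delta v^2\,\im P^2+O(|P|^3)$.

We check that $\phi<0$ on the ray $\arg P=2\gamma$. There $|w|=1$, so $\xi^{-1}=2\Delta-\ee^{i\psi}$ with real $\psi$. Write $|\xi|^{-2}=1+2y$, with $y>0$. Since $\Delta^2<1/2<v^2$,
\eq{
\sin^2\psi=v^2+y-\frac{y^2}{4\Delta^2}\le v^2\max(1,1+2y-y^2)\le v^2\Big(\frac{1+2y}{1+y}\Big)^2 ,
}
and hence
\eq{
2\phi=\frac{2y\sin\psi}{1+2y}-v\ln(1+2y)\le v\Big[\frac{2y}{1+y}-\ln(1+2y)\Big]<0 .
}
Also $\sin4\gamma<0$. By continuity we can thus choose $\varepsilon$ so small that $\phi\le-c|P|^2$ for $|P|\le2$ on the ray of angle $\theta_*=2\gamma-2\varepsilon$.

Fix a small $\delta\ll\varepsilon$. Let $\Gamma^0_n$ go from $0$ to $\Delta$ below the real axis, along two segments of slopes $\mp\delta/\sqrt n$. It continues with slope $\delta$ up to $|P|=2$, follows this circle to the angle $\theta_*$, and returns to $0$ along the ray. On this contour
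\eq{
\phi(P)\le-c\,|\im P|\,\min(|P|,|P-\Delta|).
\label{descent}}
On the three flat segments this follows from the sign and the simple zeros of $\sin k-v$. On the circle it follows from $\sin k<0<\kappa$.

Now fix $r_-\ge1$. Let $r_+=\Delta/\alpha-O(1)$ be the other positive value of $p$ with the same velocity $\sin k$ as $r_-$. Put
\eq{
I=[r_-,r_+],\qquad \Gamma_n=r_-+\frac{r_+-r_-}{\Delta}\,\Gamma^0_n,\qquad d(p)=\min_\pm|p-r_\pm| .
}
The contour $\Gamma_n$ encloses $q/\alpha$. It lies in $\Sigma_n$, together with its interior and a neighbourhood of width $c/\sqrt n$. The function $\phi/\im P$ is Lipschitz near $\Gamma_n^0$, and $\alpha\Gamma_n$ is within $O(\alpha)$ of $\Gamma^0_n$. Since $t\alpha^2$ is constant, (\ref{descent}) gives $|f|\le C\exp[(C-c\,d(p))|\im p|]$. Therefore, for any fixed $C'$,
\eq{
|f(p)|\,\ee^{C'|\im p|}\le C\,\ee^{-c\,d(p)^2/\sqrt n},\qquad p\in\Gamma_n .
\label{gauss}}

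To deform the contours we need the singularities of the integrand. Let $\mathcal G(p|p')$ be analytic for $p_i,\bar p'_j\in\Sigma_1$, and suppose that $\mathcal G\prod_{i<j}h(p_i,p_j)h(p'_j,p'_i)$ is antisymmetric in $p$ and in $p'$. The function $G_n$ is an example. \emph{Then, apart from the centres $p_i=q/\alpha$ and $p'_j=\bar q/\alpha$, the only singularities of $\Sym[\mathcal GR_n]$ are simple poles at $p_i=p'_j$.}

Indeed, by (\ref{subst}), $h(p_i,p_j)$ differs from $A(\xi_i,\xi_j)$ by a symmetric factor. In each term of (\ref{Rn}), symmetrizing over the variables $j\le l$ therefore produces the left side of (\ref{CCP}) for the variables $\xi,\xi'$, multiplied by the two Vandermonde factors. Its only poles are at $\xi_i\xi'_j=1$. The same holds for the variables $j>l'$ after reflecting the positions, because $A(1/\xi_1,1/\xi_2)=A(\xi_2,\xi_1)/(\xi_1\xi_2)$. The sum in the middle is finite.

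This also gives an estimate. For $p_i\in\Gamma_n$ and $p'_j\in\bar\Gamma_n$, let $d_i=\min(c/\sqrt n,\frac12\min_j|p_i-p'_j|)$. Then
\eq{
|\Sym[\mathcal GR_n]|\le C^n\sup|\mathcal G|\ \prod_i\frac{\ee^{C|\im p_i|+C|\im p'_i|}}{d_i},
\label{sym}}
where the supremum is over permutations and over the discs of radii $d_i$ about the $p_i$. To see this, bound the left side by its average over the discs, on which $\Sym[\mathcal GR_n]$ is analytic, and estimate each term of (\ref{Rn}) separately. The powers of $\zeta_j$ give the exponentials, and $\ell^{-1}\sum_{x_-\le x<x_+}|g(x/\ell)|\le C$. The average of $\ell^{-1}|1-b\,\xi(p)|^{-1}$ over the $i$th disc is at most $C/d_i$, uniformly in $b$, because $\ell|\dd\ln\xi/\dd p|$ is bounded above and below there. We apply this in the order $j=l,\dots,1$ and $j=l'+1,\dots,n$, so that each average involves a single denominator.

The singularities in (\ref{sym}) are integrable. The curves $\Gamma_n$ and $\bar\Gamma_n$ meet only at $r_\pm$, at angles of at least $c/\sqrt n$. With the weight (\ref{gauss}), the integral of $1/d_i$ over $p_i$ is thus at most $Cn^2[1+\sum_j\ln_+(1/d(p'_j))]$. The $n$th power of this is at most $(Cn^3)^n\prod_j(1+d(p'_j)^{-1/2})$. Hence
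\eq{
\int_{\Gamma_n}\!\int_{\bar\Gamma_n}\prod_i\frac{|\dd p_i||\dd p'_i|}{d_i}\,\ee^{-c[d(p_i)^2+d(p'_i)^2]/\sqrt n}\le\ee^{Cn^{3/2}} .
\label{integr}}

The residues can be read off from (\ref{Rn}). At a generic point of the pole $p_i=p'_j=r$, only those permutations contribute that put this pair first or last. In these two cases the singular part of $R_n$ is $R_{n-1}$ times $z/[\ell(1-\zeta)]$ or $-1/[\ell(1-\zeta)]$, respectively. By (\ref{subst}), the singular part of $f(p)\bar f(p')/[\ell(1-\zeta)]$ is $i/(p-p')$. Finally, moving the pair from the last place to the first multiplies (\ref{gram}) by
\eq{
\Theta(r)=\prod_i\frac{h(p_i,r)\,h(r,p'_i)}{h(r,p_i)\,h(p'_i,r)},
\label{theta}}
where the product is over the other variables. A second pair with $p_i=p'_i$ drops out of $\Theta$.

In the term of (\ref{Tn}) of order $n'$, we first move all $p_i$ to $\Gamma_{n'}$, which crosses no pole. We then move the $p'_j$ to $\bar\Gamma_{n'}$, one at a time. They cross those $p_i$ that lie below the real axis. Each residue again has the form $\Sym[\mathcal GR]$, with one pair fewer. It is analytic in $r$ near $I$, so the $r$ integral can be moved to $I$. There are $\binom{n'}{m}^2m!$ ways to form $m$ pairs. Taking the normalization of $\Sym$ into account, we get $T_{n'}=\sum_{n+m=n'}T_{n,m}$, where
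\eq{
T_{n,m}=\int\!\!\int\prod_{j=1}^n\frac{\dd p_j\,\dd p'_j}{(2\pi)^2}f(p_j)\bar f(p'_j)\,\Sym[\hat G_{n,m}R_n],\qquad
\hat G_{n,m}=\frac1{m!}\int_{I^m}\prod_l\frac{\dd r_l}{2\pi}\big[z\Theta(r_l)-1\big]\,G_{n+m}(p,r|p',r).
}
Expanding the product gives $2^m$ reorderings of $G_{n+m}$. We bound them by the Cauchy--Schwarz inequality and (\ref{bound}), with $\nu\le C\ln t$. Together with (\ref{sym}) and (\ref{integr}), this shows that $\sum_{n,m}T_{n,m}$ converges absolutely for fixed $t$. In $T_{n,m}$ we may then change $\Gamma_{n+m}$ to $\Gamma_n$, since no pole is crossed. The series $\hat G_n=\sum_m\hat G_{n,m}$ converges locally uniformly by Hadamard's inequality. We arrive at the exact formula
\eq{
\chi_t[g]=\sum_{n\ge0}\int_{\Gamma_n}\!\int_{\bar\Gamma_n}\prod_j\frac{\dd p_j\,\dd p'_j}{(2\pi)^2}f(p_j)\bar f(p'_j)\,\Sym[\hat G_nR_n].
\label{resummed}}
In $G_{n+m}(p,r|p',r)$ all factors $h$ that couple $r_l$ to other variables cancel. The series $\hat G_n$ is therefore a Fredholm minor. In particular
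\eq{
\hat G_0=Q(z):=\det[1+(z-1)\bK],
}
where $\bK$ has kernel $K$ on $L^2(I,\dd r/2\pi r)$. In the variable $\ln r$ it is a truncated convolution with symbol $\sigma$, so $0\le\bK\le\sup\sigma<1$.

The fourth step is to show that $Q$ carries the whole effect of the length of $I$. \emph{For $p_i,\bar p'_j\in\Sigma_n$, with constants independent of $I$,}
\eq{
|\hat G_n(p|p')|\le Q\,\exp\Big(Cn^{3/2}-\frac{cn^2}{\nu(p)}\Big)\prod_i|p_ip'_i|^{-1/2}.
\label{key}}
Taking absolute values in the series for $\hat G_n$ would lose a power of $t$. Instead we prove that $\hat G_n$ is positive semidefinite, which reduces (\ref{key}) to the case $p'=\bar p$. Consider first
\eq{
J_n(p|p')=\sum_m\frac{(-1)^m}{m!}\int_{I^m}\prod_l\frac{\dd r_l}{2\pi}\,G_{n+m}(p,r|p',r).
}
Its positivity comes from an auxiliary time evolution. Apply one fixed finite linear combination of Taylor coefficients at $\xi=0$ to the first $n$ variables of each $V_{n+m}$, and call the result $W_m(\xi_1,\dots,\xi_m)$. Define $\tilde\Phi_m(y;T)$ from $W_m$ as in (\ref{Phi}). The proof of (\ref{removal}) applies to this family. Iterating (\ref{incl}) gives, for every even $M$,
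\eq{
\sum_{m=0}^M(-1)^m\sum_{v'T\le y_1\le\dots\le y_m}\|\tilde\Phi_m(y;T)\|^2\ge0 .
\label{bonf}}
We take $v'>v$ to be the velocity at $r_\pm$, and let $T\to\infty$ with $t$ and $M$ fixed.

Deform each contour to the real segment $[P_0,\Delta]$ of the $P$ plane, followed by the upper part of $\Gamma^0_1$ outside $|P|<P_0$ and by an arc of $|P|=P_0$. For small $P_0<\alpha r_-$ one has $\phi-(v'-v)\kappa<0$ on the nonreal part. There the $\ell^2$ norm of $\xi^y\ee^{-iET}$ over $y\ge v'T$ tends to zero, and it is dominated by the integrable function $(1-|\xi|^2)^{-1/2}$. We use Minkowski's inequality in the nonreal variables and Parseval's identity in the others. It follows that only the term with all variables on the real segment survives.

Up to the unitary $\ee^{-iHT}$, this term is a free wave packet. Its rescaled positions $y_l/T$ converge in distribution to the velocities $\sin k_l$. The norm $\|W_m\|$ is symmetric in the real variables, and $\sin k\ge v'$ exactly on $I$. Hence the $m$th inner sum in (\ref{bonf}) tends to $\frac1{m!}\int_{I^m}\|W_m\|^2\prod_l\dd k_l/2\pi$. Letting $M\to\infty$, we find that the alternating sum of these integrals is nonnegative.

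This alternating sum is a bounded quadratic form on the Hilbert space of sequences $(W_m)$ whose squared norm is the same sum without signs. The sequence $(V_{n+m}(\xi(p),\,\cdot\,))_m$ is an analytic function of $p\in\Sigma_1^n$ with values in that space. It therefore lies in the closed span of its Taylor coefficients at $\xi=0$, on which the form is nonnegative. Since $\dd k=\dd r/[\ell a(r)\bar a(r)]$, this says that $J_n$ is positive semidefinite on $\Sigma_1^n$ for every $n$. The binomial expansion now gives
\eq{
\hat G_n(p|p')=\sum_m\frac{z^m}{m!}\int_{I^m}\prod_l\frac{\dd r_l}{2\pi}\,\Theta(r_l)\ J_{n+m}(p,r|p',r).
}
By (\ref{theta}), $\Theta(r)$ is a function of $p$ times the complex conjugate of the same function of $\bar p'$. As $z\ge0$, the kernel $\hat G_n$ is positive semidefinite.

It remains to treat $p'=\bar p$. Let $X$ be multiplication by $z\Theta-1$, evaluated at the given $p$. Fredholm's formula for minors reads
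\eq{
\hat G_n(p|\bar p)=\det(1+\bK X)\,G^L_n(p|\bar p),\qquad L=K-KX(1+\bK X)^{-1}K .
\label{minor}}
Here $\Theta\ge0$, so $1+\bK^{1/2}X\bK^{1/2}\ge1-\sup\sigma>0$. Let $\lambda_j$ be the supremum of $\ln_+\Theta$ over $\ln r\in[j,j+1)$. Each factor of $\Theta$ has the form $b^2$ with $b$ as in (\ref{bij}), whence $\sum_j\lambda_j\le C\sqrt n$. It follows that $X(1+\bK X)^{-1}$ has norm at most $\ee^{C\sqrt n}$. Moreover $|K(p,r)|\le C\ee^{-|\ln|p/r||}$ for $-\varepsilon<\arg p<2\gamma-\varepsilon$. Thus $L$ satisfies the hypothesis of (\ref{bound}).

For the determinant we use $X\le z-1+z(\Theta-1)_+$, and the inequality $\det(1+Y_1+Y_2)\le\det(1+Y_1)\det(1+Y_2)$ for positive operators. The restrictions $\bK_j$ of $\bK$ to unit intervals of $\ln r$ have an analytic kernel, so their eigenvalues decay exponentially, uniformly in $j$. Therefore
\eq{
\det(1+\bK X)\le Q\prod_j\det\big[1+C(\ee^{\lambda_j}-1)\bK_j\big]\le Q\exp\Big[C\sum_j(\lambda_j+\lambda_j^2)\Big]\le Q\,\ee^{Cn}.
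}
Together with (\ref{bound}), (\ref{minor}) and the Cauchy--Schwarz inequality, this proves (\ref{key}).

The last step is the limit $t\to\infty$. If all $d(p_i)\le n^2$, then $\nu(p)\le C\ln2n$. Otherwise half of the Gaussian exponent in (\ref{gauss}) supplies a factor $\ee^{-cn^2}$. By (\ref{gauss}), (\ref{sym}), (\ref{integr}) and (\ref{key}), the term of order $n\ge1$ in (\ref{resummed}) is therefore at most
\eq{
Q\,\exp\Big(Cn^{3/2}-\frac{cn^2}{\ln2n}\Big),
\label{summable}}
uniformly in $t$. The part of the integral in which some variable has modulus larger than $M$ obeys the same bound with an extra factor $M^{-1/2}$. In particular the second saddle point does not contribute. It suffices to take the limit for fixed $n$ and bounded $p,p'$, where dominated convergence applies.

On bounded sets $\Gamma_n$ eventually coincides with a contour $\Gamma_n^\infty$ made of two rays. It arrives at $r_-$ from the direction $\theta_*$ and leaves with slope $-\delta/\sqrt n$. One has $f(p)\to\ee^{-ip^2/2}$. Almost everywhere, (\ref{Rn}) converges to
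\eq{
R_n^\infty=\int_{s_1>\dots>s_n}\prod_jg(s_j)\,\ee^{i(p_j-p'_j)s_j}\,\dd s_j ,
}
where the elementary integrals over the two half-lines on which $g$ is constant are defined by analytic continuation. To find the limit of $\hat G_n/Q$, write $z\Theta-1=(z-1)+z(\Theta-1)$ and sum the first part by Fredholm's formula. This gives the factor $Q$ and replaces $K$ by
\eq{
K_z=K-(z-1)K[1+(z-1)\bK]^{-1}K .
}
As $r_+\to\infty$ the resolvent converges strongly to the one on $(r_-,\infty)$. Also $\Theta(r)-1=O(1/r)$. Hadamard's inequality then shows that $\hat G_n/Q$ converges to
\eq{
\hat G_n^\infty=\sum_m\frac{z^m}{m!}\int_{(r_-,\infty)^m}\prod_l\frac{\dd r_l}{2\pi}\big[\Theta(r_l)-1\big]\,G_{n+m}^{K_z}(p,r|p',r),
}
with $K_z$ now defined on $(r_-,\infty)$.

Finally, the symbol $1+(z-1)\sigma$ is positive and differs from $1$ by a Schwartz function. The Akhiezer--Kac formula \cite{BS06} therefore gives $Q\sim\mathcal E(z)(r_+/r_-)^{\beta(z)}$, where
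\eq{
\ln\mathcal E(z)=\int_0^\infty\dd u\,u\left|\int\frac{\dd\omega}{2\pi}\,\ee^{i\omega u}\ln[1+(z-1)\sigma(\omega)]\right|^2 .
}
Since $r_+\sim\ell\sin2\gamma$, we have proved (\ref{main}), with
\eq{
\chi[g]=\mathcal E(z)\Big(\frac{\sin2\gamma}{r_-}\Big)^{\beta(z)}\sum_{n\ge0}\int_{\Gamma_n^\infty}\!\int_{\bar\Gamma_n^\infty}\prod_{j=1}^n\frac{\dd p_j\,\dd p'_j}{(2\pi)^2}\,\ee^{-i(p_j^2-p_j'^2)/2}\ \Sym[\hat G_n^\infty R_n^\infty].
\label{final}}
The right side does not depend on the choice of $r_-\ge1$, because the left side does not. For $z=1$ the prefactor is $1$ and $K_z=K$.

We now apply the result to the density and to the particles ahead of the edge. For the density, take $x_-=x$, $x_+=x+1$, $z=1$, and give the site $x$ the weight $1+\ell$. Then $\chi_t=1+\ell\langle\hat n_x\rangle$. The proof applies unchanged, since the estimates use only $\ell^{-1}$ times the total weight between $x_-$ and $x_+$. This gives the limit $\rho(s)$. For $\chi(z,s)$, take $x_-=x_+$. In both cases $R_n^\infty$ equals $\exp[is\sum_j(p_j-p'_j)]$ times a function independent of $s$. For bounded complex $s$, this factor is absorbed by (\ref{gauss}) at a cost $\ee^{Cn^{3/2}}$. By (\ref{summable}), $\rho(s)$ and $\chi(z,s)$ are entire in $s$.

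For large positive $s$ we choose $r_-=s$. The exponentials combine into $\ee^{-i(p_j-s)^2/2}$ and their conjugates, so the estimates are uniform in $s$. All variables have modulus at least $cs$. By (\ref{key}), the terms of order $n$ and higher then sum to $O(s^{-n})$. In particular
\eq{
\chi(z,s)=\mathcal E(z)\Big(\frac{\sin2\gamma}{s}\Big)^{\beta(z)}\big[1+O(1/s)\big].
}
Thus $\chi(z,s)$ is entire, nonnegative and monotone for real $s$, and not identically zero. It cannot vanish at a real point, since it would then vanish on a half-line. This proves (ii).

For the density one has $R_1^\infty=\ee^{is(p-p')}$. By homogeneity, and since $\Theta=1$ for $p=p'$, the quantity $s\hat G_1^\infty(p|p')$ tends to $G_1(1|1)=1/(2\sin2\gamma)$ for bounded $p-s$ and $p'-s$. The two Gaussian integrals give $1/2\pi$, and (\ref{tail}) follows.

Next, apply (\ref{main}) to step functions with $z=1$, for which $\beta=0$. The numbers of particles in any finite set of bounded intervals have convergent joint generating functions and bounded exponential moments. The rescaled point processes are therefore tight. Every limit point has the density $\rho$, hence no fixed atoms, and it is determined by these generating functions. This completes the proof of (i). In particular $t^{1/2}$ is the only scale of the edge. The mean number of particles within a distance $o(t^{1/2})$ of $vt$ tends to zero, while it diverges for any distance much larger than $t^{1/2}$.

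The fluctuations of $N_t(s)$ come from $Q$. Our estimates are uniform for bounded $z$, so the proof also allows $z=\exp(\lambda/\sqrt{\ln t})$ with real $\lambda$. The ratio $\langle z^{N_t(s)}\rangle/Q(z)$ then has the same limit as for $g=1$, namely $1$. But $Q(z)$ is the generating function of a sum of independent Bernoulli variables. Its mean is $\Tr\bK=\kappa_1\ln t+O(1)$ and its variance is $\Tr\bK(1-\bK)=\kappa_2\ln t+O(1)$, with the constants (\ref{cum}). The moment generating function of the standardized sum tends to the Gaussian one, which proves (iii).

Setting $z=0$ in (ii) shows that the leading particle lies behind $x_0+s\ell$ with probability asymptotic to $\chi(0,s)\,\ell^{\beta(0)}$. For $|\Delta|=1/2$ the exponent is elementary. With $y=\ee^{2\pi\omega/3}$ one has $1+(z-1)\sigma=(1+zy+y^2)/(1+y+y^2)$, and (\ref{sigma}) becomes
\eq{
\beta(z)=\frac1{12}-\frac3{4\pi^2}\arccos^2\frac z2,\qquad 0\le z\le2 .
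}
Thus $\beta(0)=-5/48$, and the probability decays as $t^{-5/96}$.

For $0<|\Delta|<1/\sqrt2$, then, the interacting front has a well-defined edge law, and it differs from the random matrix law of \cite{ER13} in both its scale and its tail. Two limitations should be noted. First, the proof needs a direction of descent inside the sector $\arg p<2\gamma$, which is free of bound-state poles, and this requires $\gamma>\pi/4$. For $1/\sqrt2<|\Delta|<1$, bound pairs reach the velocity $1/(2|\Delta|)>v$ and should join the cloud. We have not treated that case or the threshold itself. Second, we have not determined $\rho(s)$ as $s\to-\infty$. Matching to the hydrodynamic profile of \cite{CDV18}, which we neither use nor prove, suggests linear growth with a slope that depends on the arithmetic of $\gamma/\pi$.

The result also bears on the comparison with the asymmetric exclusion process made in \cite{ER13}. The leading particles of that process fluctuate on the scale $t^{1/2}$ \cite{TW09}. Its dilute limit is a system of Brownian motions with point interactions \cite{SS15}, whose two-body amplitude has the scale-invariant form $(\tau p'-p)/(\tau p-p')$, with $\tau$ the ratio of the hopping rates. The amplitude $h(p,p')/h(p',p)$ in (\ref{final}) has the same form, with $\tau=\ee^{2i\gamma}$. We do not claim a mapping between the two processes. In both of them, however, the scattering stays nontrivial at arbitrarily long wavelengths, so that the particles at the edge continue to interact although their density vanishes.

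\end{document}
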